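\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\net}{\operatorname{net}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Shave}{\textsc{Shave}}

\begin{document}
\title{Near-Optimal Anytime Monotonic\\ Load Balancing in General Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A load balancing algorithm is monotonic if load moves only from heavier to lighter nodes and the range of the loads never widens. Such an algorithm can be stopped at any time. Dinitz, Dolev and Kumar gave one that brings neighboring loads within $1$ of each other in $O(nD\log(nK/D)+nD^2)$ rounds, on $n$ nodes with diameter $D$ and initial discrepancy at most $K$.

We give two deterministic monotonic algorithms whose running times are optimal up to factors polylogarithmic in $nK$. The first competes with offline schedules on every input. If a schedule that moves at most $K$ into and out of each node per round can bring all loads into $[a,b]$ in $T$ rounds, then our algorithm, given $\epsilon\ge1/K$ but not $T$, brings them into $[a-\epsilon K,b+\epsilon K]$ in $\Ot(T/\epsilon)$ rounds. Distributed algorithms need $\Omega(T/\epsilon)$ rounds for this, already on paths. The second reaches discrepancy at most $1$ in $\Ot(1/\psi)$ rounds, where $\psi\ge 2/n$ is the vertex expansion. On every graph, some input requires $\Omega(1/\psi)$ rounds of monotonic transfers.

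The algorithms are synchronous and use logarithmic-size messages, unique identifiers, known bounds on $n$ and on the discrepancy, and unrestricted local computation. A node takes part in at most one transfer per round, which may be as large as the whole load difference.
\end{abstract}

\section{Introduction}

In the load balancing problem, each node $v$ of a connected undirected graph $G=(V,E)$ with $n\ge2$ nodes holds a non-negative integer load $x_v$. Load may be transferred over edges, and the goal is to reduce the \emph{discrepancy} $\max_v x_v-\min_v x_v$. A state is \emph{1-Balanced} if neighboring loads differ by at most $1$. Its discrepancy may still be as large as the diameter $D$.

Dinitz, Dolev and Kumar~\cite{DDK} call an algorithm \emph{monotonic} if every transfer goes from a heavier node to a lighter one, the maximum load never rises, and the minimum load never falls. Such an algorithm is \emph{anytime}: whenever it is interrupted, the state is feasible and its discrepancy is the smallest seen so far. They proposed that nodes agree on \emph{deals} before they move load, and obtained a deterministic monotonic algorithm for general graphs. For initial discrepancy $K$ it reaches a 1-Balanced state in $O(nD\log(nK/D)+nD^2)$ rounds. They expected that deal-based algorithms could be made faster, and argued by examples that a local algorithm can finish early on easy inputs. This leaves two questions.
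\begin{itemize}
\item Can one local monotonic algorithm be fast on \emph{every} input that can be balanced fast?
\item On a given graph, how many rounds does monotonic balancing need, and can discrepancy $1$ be reached deterministically in that time?
\end{itemize}
We answer both up to polylogarithmic factors.

\medskip\noindent\textbf{Model.}
Computation proceeds in synchronous rounds. Nodes have distinct identifiers in $\{1,\dots,N\}$, where $N=n^{O(1)}$. They know $N$ and an upper bound $K$ on the initial discrepancy, which we take to be a power of two. In a round, a node may send each neighbor a message with $O(1)$ load values and $O(\log(NK))$ further bits. It may also take part in one transfer, so the transfers of a round form a matching. Local computation is free. Logarithms are binary, and $\Ot$ hides powers of $\log(nK)$.

A transfer of $l$ from $u$ to $v$ is a \emph{Robin Hood transfer} if $0<l\le x_u-x_v$. Both new loads then lie between the two old ones. We use only such transfers, so our algorithms are monotonic. Moreover, $\sum_v\varphi(x_v)$ never increases for any convex $\varphi$.

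Our benchmark has more freedom. A \emph{schedule} is any sequence of rounds of real-valued transfers over edges in which every node sends at most $K$ and receives at most $K$ per round. It may be designed with full knowledge of the input. Every monotonic execution on matchings is a schedule. So is every monotonic execution with loads in $[0,K]$ in which a node sends only load that it holds at the start of the round, to any number of neighbors.

Let $\nu(S)$ be the size of a largest matching between $S$ and $V\setminus S$, and put
\[
\psi=\min_{0<|S|\le n/2}\nu(S)/|S| .
\]
Then $2/n\le\psi\le1$. This quantity is within a constant factor of the usual vertex expansion~\cite{GN,BCGS}.

\medskip\noindent\textbf{Results.}
Both algorithms below are deterministic and monotonic, and work in the model above.
\begin{itemize}
\item \emph{Every input} (Theorem~\ref{t:any}). The first algorithm takes a parameter $\epsilon\in[1/K,1]$. If a schedule of $T\ge1$ rounds brings all loads into an interval $[a,b]$ with integer ends, then the algorithm brings them into $[a-\epsilon K,b+\epsilon K]$ in $\Ot(T/\epsilon)$ rounds. One execution satisfies this for all $T$, $a$ and $b$.
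\item \emph{Every graph} (Theorem~\ref{t:perfect}). The second algorithm reaches discrepancy at most $1$ in $\psi^{-1}\log K\cdot\polylog n$ rounds, without knowing $\psi$.
\item \emph{Lower bounds} (Theorems~\ref{t:lowgraph} and~\ref{t:loweps}). On every graph, some input requires $1/(4\psi)$ rounds of any schedule to halve the discrepancy. On paths, a distributed algorithm needs $\Omega(T/\epsilon)$ rounds for the guarantee of Theorem~\ref{t:any}, for all $\epsilon$ below a constant.
\end{itemize}
In particular, the $\Ot(nD^2)$ rounds of~\cite{DDK} become at most $\Ot(n)$, and the final discrepancy drops from $D$ to $1$.

\emph{Remark.} The hidden powers of the logarithm are large, and we count rounds, not the total load moved. One step, Lemma~\ref{l:time}, uses quasi-polynomial local computation.

\medskip\noindent\textbf{Organization of the paper.}
Section~\ref{s:plan} shows how distant nodes plan deals, and Section~\ref{s:exec} shows how to execute them monotonically. Section~\ref{s:alg} presents the two algorithms with their analysis. Section~\ref{s:low} proves the lower bounds, and Section~\ref{s:concl} concludes.

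\subsection{Fair vs Robin Hood Transfers}

The single proposal algorithms of~\cite{DDK} use \emph{fair} transfers, which move at most half of the load difference. An example shows why we must allow more. Take a path with $n$ even, load $K$ on its left half and load $0$ on its right half. To reach discrepancy $K/2$, at least $Ki^2/(2n)$ load must cross the $i$-th edge for each $i\le n/2$. So the transferred amounts $l$ sum to $\Omega(Kn^2)$. A fair transfer lowers $\sum_v(x_v-K/2)^2$ by at least $2l^2$~\cite[Lemma~1]{DDK}, so the squares $l^2$ sum to at most $nK^2/8$. By Cauchy--Schwarz, there are $\Omega(n^3)$ transfers, and hence $\Omega(n^2)$ rounds.

A Robin Hood transfer of the whole difference \emph{swaps} two loads. In $n/2-1$ rounds of swaps the path reaches the state $K,0,K,0,\dots$, and one round of averaging then balances it. We follow this pattern in general graphs. A heavy load travels by swaps to a distant light one, gives part of itself away, and returns. The difficulty is to choose and run many such trips at once, in time nearly linear in their length and congestion, with short messages and without randomness.

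\subsection{Related Work}

\textbf{Diffusion and matchings.} Iterative averaging is governed by the spectral gap $\gamma$ of the diffusion matrix with edge weights $1/(2d)$, where $d$ is the maximum degree. Deterministic rounding leaves discrepancy $O(d\log n/\gamma)$~\cite{RSW}. Randomized rounding on matchings gives constant discrepancy on regular graphs~\cite{SS}, and discrepancy $3$ on all graphs~\cite{BEF}. These processes are far simpler than ours and need no planning. However, $1/\psi\le1/\gamma$ always holds, since a cut with $\nu(S)=\psi|S|$ has at most $d\psi|S|$ edges. On a cycle the two quantities are $\Theta(n)$ and $\Theta(n^2)$. On two cliques joined by a perfect matching they are $\Theta(1)$ and $\Theta(n)$. Second-order diffusion~\cite{MGS} is faster than plain diffusion but is not monotonic.

\textbf{Algorithms that coordinate.} Gilbert et al.~\cite{GMPS} note that any static graph can be balanced in $O(n)$ rounds with one exchange per node and round, and that a star needs linear time. They do not ask for monotonicity. Ghosh et al.~\cite{GLM} obtain bounds in terms of expansion when an edge carries one token per round. Feuilloley et al.~\cite{FHS} compute 1-Balanced states in time independent of $n$, with unbounded messages. The closest predecessor of Theorem~\ref{t:any} that we know is the strongly adaptive token distribution of Meyer auf der Heide et al.~\cite{MOW}. On meshes, it comes close to the offline time for each input.

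\begin{table}[t]
\caption{Discrete load balancing in general graphs (D: deterministic, R: randomized).}
\centering\small
\begin{tabular}{lcll}
\hline
Algorithm & Type & Final state & Rounds\\
\hline
Rabani et al.~\cite{RSW} & D & discrepancy $O(d\log n/\gamma)$ & $O(\log(nK)/\gamma)$\\
Berenbrink et al.~\cite{BEF} & R & discrepancy $3$ & $O(\log(nK)/\gamma)$\\
Dinitz et al.~\cite{DDK} & D & 1-Balanced & $O(nD\log\frac{nK}{D}+nD^2)$\\
Theorem~\ref{t:any} & D & best in $T$ rounds, $\pm\epsilon K$ & $\Ot(T/\epsilon)$\\
Theorem~\ref{t:perfect} & D & discrepancy $1$ & $\Ot(1/\psi)$\\
\hline
\end{tabular}
\end{table}

\textbf{Techniques.} Computing a flow first and moving load afterwards is an established approach~\cite{DFM}. Our flow solver adapts Sherman's area-convex regularizer~\cite{She}, analyzed by dual extrapolation as in~\cite{Nes,CST}. Grunau et al.~\cite{GKZ} use this method in the distributed setting, with a global aggregation in each iteration. We need a version that uses only neighbor communication. Haeupler et al.~\cite{HHS} give deterministic distributed flow algorithms with time polynomial in the path length, whereas we need nearly linear time. Our rounding follows Cohen~\cite{Coh} and Fischer~\cite{Fis}. Routing by swaps on matchings is due to Alon et al.~\cite{ACG}, and random delays to Leighton et al.~\cite{LMR}. We remove randomness by the method of~\cite{CPS,GHK}, using the network decomposition of~\cite{RG}. Bounding augmenting paths by ball growing is standard; see, e.g.,~\cite{ABL}.

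\section{Planning Long-Distance Deals}
\label{s:plan}

In this section, a \emph{network} is a directed graph with integer capacities $c_e\ge1$ and an integer supply $a_v$ at each vertex. A \emph{flow} is any real vector $f$ with $0\le f\le c$; conservation is not required. For an integer $\lambda\ge1$, define
\[
r_v(f)=a_v+\mathrm{in}_f(v)-\mathrm{out}_f(v),\qquad
F(f)=\sum_v\max\{r_v(f),0\}+\|f\|_1/\lambda .
\]
Thus a unit of supply costs $1$ if it is not absorbed, and $1/\lambda$ for each arc that it crosses.

Let $M\ge3$ be a known bound on the numbers of vertices and arcs, the identifiers, the capacities, all $|a_v|$, and $\lambda$. Vertices exchange $O(\log M)$-bit messages along arcs, in both directions, and in no other way. Hence the guarantees below hold separately for any union of components.

\subsection{Continuous Plan}

\begin{lemma}\label{l:frac}
In $O(\lambda\log^2M)$ rounds one can deterministically compute a flow $f$ with $F(f)\le2F(f^*)+1/16$ for every flow $f^*$. Its values are multiples of $2^{-J}$, where $J=O(\log M)$.
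\end{lemma}

\begin{proof}
Isolated vertices contribute equally to $F(f)$ and $F(f^*)$, so we ignore them. Consider points $z=(f,y)$, where $f$ is a flow and $y_v\in[0,1]$ for each vertex. Put $\Phi(f,y)=\sum_vy_vr_v(f)+\|f\|_1/\lambda$, so that $F(f)=\max_y\Phi(f,y)$. Define a vector $\theta(z)$ by $\theta_e=y_w-y_u+1/\lambda$ for an arc $e=(u,w)$, and $\theta_v=-r_v(f)$ for a vertex $v$. Since $\Phi$ is affine in each argument,
\begin{equation}\label{e:gap}
\langle\theta(z),z-z^*\rangle=\Phi(f,y^*)-\Phi(f^*,y)\qquad\text{for } z^*=(f^*,y^*).
\end{equation}
Let
\[
\rho(z)=\sum_{e=(u,w)}f_e\bigl(40\ln(Mf_e)-40+y_u^2+y_w^2\bigr),\qquad
\Psi(\xi)=\min_z\ \langle\xi,z\rangle+\rho(z).
\]

\emph{Computing the minimizer.} Minimizing over one coordinate at a time shows that a minimizer satisfies
\begin{equation}\label{e:fix}
f_e=\min\Bigl\{c_e,\ \frac1M\exp\Bigl(-\frac{\xi_e+y_u^2+y_w^2}{40}\Bigr)\Bigr\},\qquad
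y_v=\Bigl[\frac{-\xi_v}{2\sum_{e\ni v}f_e}\Bigr]_0^1,
\end{equation}
where the brackets denote truncation to $[0,1]$. Read (\ref{e:fix}) as a map $y\mapsto f\mapsto y$. If $y$ changes by at most $\delta$ in each coordinate, then each $\ln f_e$ changes by at most $\delta/10$, and so does each $\ln\sum_{e\ni v}f_e$. The function $t\mapsto[\beta e^{-t}]_0^1$ is 1-Lipschitz for every $\beta$. So the map contracts the maximum norm by a factor of $10$. The minimizer $Z(\xi)$ is therefore unique, and $O(\log M)$ rounds of exchanging the values $y_v$ compute it to any inverse polynomial accuracy.

\emph{The iteration.} Start from $\xi_0=0$. For $0\le t<\tau=\lceil6000\lambda\ln M\rceil$, set
\[
p_t=Z(\xi_t),\qquad z_t=Z\bigl(\xi_t+\tfrac14\theta(p_t)\bigr),\qquad \xi_{t+1}=\xi_t+\tfrac14\theta(z_t).
\]
Each vertex keeps its own coordinates and those of its arcs. Let $\bar f$ be the average of the flow parts of the $z_t$. We first assume exact arithmetic.

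Fix $t$, and write $p=p_t$, $z=z_t=(f,y)$ and $p'=Z(\xi_{t+1})$. Let $B(q',q)=\rho(q')-\rho(q)-\langle\nabla\rho(q),q'-q\rangle$. First-order optimality gives $\langle\xi,q\rangle+\rho(q)\ge\Psi(\xi)+B(q,Z(\xi))$ for all points $q$. Apply this to $\xi_t+\frac14\theta(p)$ with $q=p'$, and then to $\xi_t$ with $q=z$. We obtain
\begin{equation}\label{e:step}
\begin{split}
\Psi(\xi_{t+1})\ge{}&\Psi(\xi_t)+\tfrac14\langle\theta(z),z\rangle\\
&+B(z,p)+B(p',z)+\tfrac14\langle\theta(z)-\theta(p),p'-z\rangle .
\end{split}
\end{equation}
We claim that the second line is non-negative. Since $|\theta_e|\le2$, the three arguments of $Z$ differ by at most $1$ in each arc coordinate. By (\ref{e:fix}), the flow parts of $p$ and $p'$ lie between $f/2$ and $2f$. For a difference $\Delta=(\Delta f,\Delta y)$, put
\[
\|\Delta\|^2=\sum_{e=(u,w)}\bigl((\Delta f_e)^2/f_e+f_e(\Delta y_u)^2+f_e(\Delta y_w)^2\bigr).
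\]
Let $(q',q)$ be $(z,p)$ or $(p',z)$, and let $\Delta=q'-q$. The entropy term of an arc $e$ contributes at least $10(\Delta f_e)^2/f_e$ to $B(q',q)$. For each endpoint $v$ of $e$, the term $f_ey_v^2$ contributes
\[
f_e(q')(\Delta y_v)^2+2y_v(q)\,\Delta f_e\,\Delta y_v\ \ge\ \tfrac14f_e(\Delta y_v)^2-4(\Delta f_e)^2/f_e .
\]
Hence $B(q',q)\ge\|\Delta\|^2/4$. On the other hand, for $\Delta=z-p$ and $\Delta'=p'-z$,
\[
\langle\theta(z)-\theta(p),\Delta'\rangle=\sum_{e=(u,w)}\bigl((\Delta y_w-\Delta y_u)\Delta'f_e-\Delta f_e(\Delta'y_w-\Delta'y_u)\bigr).
\]
Bound each product by $|\alpha\beta|\le(f_e\alpha^2+\beta^2/f_e)/2$. The sum is then at most $\|\Delta\|^2+\|\Delta'\|^2$ in absolute value, which proves the claim.

Now sum (\ref{e:step}) over $t$ and use $\Psi(\xi_\tau)\le\langle\xi_\tau,z^*\rangle+\rho(z^*)$. This gives
\[
\tfrac14\sum_t\langle\theta(z_t),z_t-z^*\rangle\le\rho(z^*)-\Psi(0).
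\]
Each arc contributes at least $-40/M$ to $\rho$, so $\Psi(0)\ge-40$. Also $\rho(z^*)\le80\|f^*\|_1\ln M\le80\lambda F(f^*)\ln M$. Choose $y^*$ with $\Phi(\bar f,y^*)=F(\bar f)$. By (\ref{e:gap}),
\[
F(\bar f)-F(f^*)\le\frac4\tau\bigl(80\lambda F(f^*)\ln M+40\bigr)\le F(f^*)+\frac1{32}.
\]

\emph{Precision.} The actual algorithm evaluates $\theta$, and takes the average, at feasible points within $M^{-c}$ of $p_t$ and $z_t$, for a large constant $c$. Here $p_t$ and $z_t$ denote the exact minimizers for the vectors that the algorithm actually holds, so errors do not compound. Inequality (\ref{e:step}) holds with the computed values of $\theta$. Replacing these by the exact ones changes it by at most $M^{O(1)-c}$. Finally, round the average down to multiples of $2^{-J}$. For suitable $c$ and $J=O(\log M)$, all these errors add at most $1/32$ to the bound. \qed
\end{proof}

\subsection{Discrete Plan}

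\begin{lemma}\label{l:int}
In $\lambda\polylog M$ rounds one can deterministically compute an integer flow $f$ with $F(f)\le4F(f^*)+1/8$ for every flow $f^*$.
\end{lemma}

\begin{proof}
We round the flow of Lemma~\ref{l:frac} in $J$ steps. Suppose that all values are multiples of $\delta=2^{-j}$, where $j\ge1$. Call an arc \emph{odd} if its value is an odd multiple of $\delta$. Each vertex pairs up its odd arcs, regardless of direction, and leaves at most one unpaired. The pairs link the odd arcs into open and closed trails.

Let $\Lambda=4\lambda J$. Cut every trail with more than $2\Lambda$ arcs into pieces of $\Lambda$ to $2\Lambda$ arcs. Every other trail is one uncut piece. This takes $\Lambda\polylog M$ rounds: start from single arcs, merge neighboring pieces $O(\log\Lambda)$ times by Cole--Vishkin symmetry breaking~\cite{CV}, and split any piece that grows too long. There are at most $\|f\|_1/(\delta\Lambda)$ cuts.

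Each piece chooses a direction of traversal. It adds $\delta$ on its forward arcs and subtracts $\delta$ on its backward arcs. All values become multiples of $2\delta$, and they remain feasible because capacities are integers.

An uncut pair at $v$ does not change $r_v$, and a cut pair changes it by at most $2\delta$. An unpaired arc changes $r_v$ by $\pm\delta$. In that case $r_v$ is an odd multiple of $\delta$, so $\max\{\cdot,0\}$ is affine on $[r_v-\delta,r_v+\delta]$. Apart from the effect of the cuts, the change of $F$ is thus a sum of one term per piece, and reversing a piece negates its term. Each piece chooses a direction that makes its term non-positive.

The cuts add at most $2\|f\|_1/\Lambda\le F(f)/(2J)$. Over all steps, $F$ grows by a factor of at most $(1+\frac1{2J})^J<2$. \qed
\end{proof}

Assume now that $a_v\le1$ for all $v$, and call $v$ a \emph{source} if $a_v=1$. We split an integer flow into walks by a local rule. View an arc $e$ as $f_e$ numbered units. Each vertex pairs as many incoming units with outgoing units as it can. A source with an unpaired outgoing unit marks one such unit as a \emph{start}. A non-source $v$ marks as many unpaired incoming units as it can, up to $-a_v$, as \emph{ends}.

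\begin{lemma}\label{l:walks}
All but at most $F(f)$ sources have a start from which the pairs lead to an end within $\lambda$ arcs.
\end{lemma}

\begin{proof}
The walk from a start stops at an unpaired incoming unit, and different walks use different units. The quantity $\max\{r_v(f),0\}$ counts the unpaired incoming units at $v$ that are not ends, plus one if $v$ is a source with no start. At most $\|f\|_1/\lambda$ walks have more than $\lambda$ arcs. \qed
\end{proof}

\section{Executing Deals Monotonically}
\label{s:exec}

A \emph{walk system of size $h$} in $G$ consists of at most $h$ \emph{visits} at each node. A visit has at most one predecessor and at most one successor. It knows them, and they lie at the same node or at adjacent nodes. The visits thus form open and closed walks. The system is \emph{named} if every walk is open, has at most $h$ visits, and each visit knows its position and the name of its walk. The name is the identifier of the first visit.

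We use the following result of Rozho\v{n} and Ghaffari~\cite[Theorem~2.12]{RG}. With $O(\log N)$-bit messages, in $h\polylog N$ rounds one can deterministically partition $V$ into clusters, grouped into $O(\log N)$ classes, so that clusters of the same class are more than $2h$ apart. Each cluster is connected by a Steiner tree of depth $h\polylog N$, and each edge lies in $\polylog N$ of these trees. We compute this partition first, and append the cluster of a node to its identifier and to those of its visits.

Let $\kappa$ be the least power of two with $\kappa\ge4\log(Nh)+8$, and let $\omega=8\kappa^2$. Cut each walk $P$ of a named system into \emph{segments} $Q_1,Q_2,\dots$ of $\omega$ visits, the last one possibly shorter. Its $i$-th \emph{window} is $Q_i\cup Q_{i+1}$, or just $Q_i$ for the last segment.

A \emph{timetable} gives each walk a delay $0\le d_P<4h$, and each node one of $\kappa$ colors. The $i$-th window of $P$ is \emph{active} in \emph{slot} $d_P+i$, so there are at most $5h$ slots. We require:
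\begin{itemize}
\item[(T1)] In every slot, every node lies in fewer than $\kappa$ active windows.
\item[(T2)] Every segment with $\omega$ distinct nodes has at least $2\kappa$ nodes of each color.
\end{itemize}

\begin{lemma}\label{l:time}
For a named system, a timetable can be computed deterministically in $h\polylog(Nh)$ rounds. Each node learns its color and the delays of its walks.
\end{lemma}

\begin{proof}
Let $h'\in[2h,4h)$ be a power of two. Suppose first that the delays in $[0,h')$ and the colors are uniform and $\omega$-wise independent.

Fix a node and a slot. A visit lies in at most two windows. So the probabilities that the individual walks have an active window at this node sum to at most $2h/h'\le1$. The probability that $\kappa$ of them do is at most $1/\kappa!\le2^{-\kappa}$. Next fix a color and a segment with $\omega$ distinct nodes. The number of its nodes with this color is binomial with mean $8\kappa$. By Chernoff's bound, it is below $2\kappa$ with probability at most $2^{-\kappa}$. Altogether, the expected number of violations is at most $(5+\kappa)nh2^{-\kappa}<1/2$.

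To produce these variables, give each cluster an independent \emph{seed}: a random polynomial of degree less than $\omega$ over a binary field with $(Nh)^{O(1)}$ elements. Its values at distinct points supply the colors of the cluster's nodes and the delays of the walks that begin in the cluster. A seed has $\polylog(Nh)$ bits.

Each possible violation has an \emph{owner}. For (T1) this is the node concerned. For (T2) it is the first node of the segment, which learns the identifiers along the segment in $O(h\omega)$ rounds. Call the nodes within distance $h$ of a cluster its \emph{region}. A violation depends only on the seeds of clusters whose regions contain its owner. Regions of the same class are disjoint. By breadth-first search, we extend each Steiner tree to span its region.

Process the classes in turn. The clusters of a class fix their seeds in parallel, one bit at a time. For both values of the next bit, the owners in the region compute the conditional probabilities of their violations. These are summed along the tree, and the value with the smaller sum is announced to the region. No violation depends on two clusters of the class, so the conditional expectation of the total does not increase. Rounding the summands to $O(\log(Nh))$ bits costs less than $1/2$ over the whole process. At the end there is less than one violation, hence none. \qed
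\end{proof}

With a timetable, all walks can perform a \emph{sweep}: each passes one short message from its first visit to its last, and the message may be updated on the way. It crosses $Q_i$ in slot $d_P+i$. By (T1), a slot needs $O(\kappa\omega)$ rounds. Running the slots backwards gives a sweep in the opposite direction.

A timetable needs names, and spreading the names quickly needs a timetable. We obtain both by doubling. Suppose that some visits without a predecessor are marked as starts, and some without a successor as ends. A \emph{deal} is a walk from a start to an end with at most $h$ visits.

\begin{lemma}\label{l:name}
In any walk system of size $h$, within $h\polylog(Nh)$ deterministic rounds every visit can learn whether it belongs to a deal. In the same time, the deals can be shortened to a named system of simple paths with the same first and last nodes.
\end{lemma}

\begin{proof}
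We maintain a named system of \emph{pieces} of the walks, starting from single visits. In each iteration we compute a timetable for the pieces. Consecutive pieces can exchange a message in $O(h)$ rounds, since a node has at most $h$ visits. Together with sweeps, this simulates one round on the paths and cycles whose vertices are the pieces.

Delete all cycles of at most four pieces. Compute a maximal matching of the remaining pieces by~\cite{CV}, and let every unmatched piece that has a neighbor join an adjacent matched pair. Each resulting group has two to four consecutive pieces. Merge each group, update names and positions by sweeps, and delete every piece with more than $h$ visits.

No part of a deal is ever deleted. The number of its pieces at least halves in each iteration, until it is one. After $\lceil\log h\rceil$ iterations, the deals are exactly the pieces that lead from a start to an end, and two sweeps identify them.

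One more sweep erases loops and assigns new positions. The first visit is kept. After a kept visit at a node $v$, the next one kept is the successor of the walk's last visit at $v$, if there is one. \qed
\end{proof}

\begin{lemma}\label{l:exec}
Consider a walk system of size $h$ and an amount $s>0$. Assume that each node has at most one start, that no node has both a start and an end, and that every deal from $u$ to $w$ satisfies
\[
x_u-x_w\ge s\cdot(\text{number of ends at }w).
\]
Then there is a deterministic procedure of $h\polylog(Nh)$ rounds, using only Robin Hood transfers on matchings, whose net effect is to move $s$ from the first node to the last node of every deal.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:name}, and compute a timetable for the resulting paths. Regard the whole load of a node as a \emph{parcel}. Swapping two adjacent parcels is a Robin Hood transfer, or no transfer at all if they are equal. Two parcels at distance $j$ along a path can be \emph{exchanged} by $2j-1$ swaps that leave all other parcels in place.

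We treat the $\kappa^2$ ordered pairs $(\alpha,\beta)$ of colors in turn. For one pair, consider the paths whose first node has color $\alpha$ and whose last node has color $\beta$. Call the parcels at these nodes \emph{travelers} and \emph{targets}, respectively. Fix two disjoint ordered \emph{palettes} of $\lfloor\log N\rfloor+1$ colors, avoiding $\alpha$ and $\beta$. One serves the odd slots and the other the even slots.

In a slot, an active window meets at most $2\omega\kappa$ others, by (T1). Linial's algorithm~\cite{Lin} divides the active windows into $O((\omega\kappa)^2)$ batches of node-disjoint windows. Each of its $O(\log^*(Nh))$ steps can be simulated in $\polylog(Nh)$ rounds. The batches then act one after another. When the $i$-th window of a path acts, its traveler is in $Q_i$, unless it has already finished. There are two cases.
\begin{itemize}
\item The window contains the last node of the path. The traveler is swapped forward until it is next to the target, gives it $s$, and is swapped back. It has now finished. By the assumption on $x_u-x_w$, this is a Robin Hood transfer.
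\item Otherwise, $Q_{i+1}$ has $\omega$ nodes. Consider those that have a color of the current palette and have not been \emph{picked} in this slot. The traveler picks one with the earliest color, and is exchanged with the parcel there.
\end{itemize}
Between these operations, the targets and the travelers that have not started are at home, on colors $\beta$ and $\alpha$. Every other unfinished traveler is on a node picked in this slot, or on a node of the other palette. So an exchange never displaces a target or another unfinished traveler.

We show that there is always a node to pick. Consider one slot, up to and including a first failure if there is one. Let $n_j$ count the travelers that found all nodes of the first $j$ palette colors in their next segment already picked. Then $n_0\le N$. At most $n_{j-1}$ nodes of the $j$-th color are picked, and each lies in fewer than $\kappa$ active windows. By (T2), each of the $n_j$ travelers sees at least $2\kappa$ of them. Hence $2\kappa n_j\le\kappa n_{j-1}$. So $n_j=0$ for $j=\lfloor\log N\rfloor+1$, and no traveler fails.

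After the last slot, repeat all swaps made for this pair of colors in reverse order. Every parcel returns home, changed only by the amounts that it gave or received. \qed
\end{proof}

\section{Monotonic Load Balancing Algorithms}
\label{s:alg}

\subsection{Removing the Top Level}

At \emph{scale} $s$, the \emph{level} of node $v$ is $\ell_v=\lfloor x_v/s\rfloor$. Our basic procedure tries to empty the highest level. It records its deals as a flow of bounded capacity, so that later deals can correct earlier ones.

The network $H$ has the vertices $v\in V$ and a \emph{gate} $v'$ for each of them. Its arcs are $(v,v')$, and $(v',w)$ for each neighbor $w$ of $v$. All arcs have the same integer capacity $C$. A \emph{record} is an integer flow $g$ in $H$ that is conserved at the gates. Write $\net_g(v)=\mathrm{out}_g(v)-\mathrm{in}_g(v)$, and let $x^0$ be the load vector when $g$ was last set to zero. We maintain
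\begin{equation}\label{e:inv}
x_v=x^0_v-s\cdot\net_g(v),\qquad \net_g(v)\ge-C\qquad(v\in V).
\end{equation}
For each arc $e$ of $H$, the residual network $H_g$ has a forward arc of capacity $C-g_e$ and a backward arc of capacity $g_e$. Arcs of capacity zero are omitted. Node $v$ simulates both $v$ and $v'$, so an edge of $G$ serves at most four arcs.

\begin{algorithm}[t]
\caption{\Shave$(s,C)$, acting on the loads and on the record $g$}\label{a:shave}
\DontPrintSemicolon
$R\gets8C\lceil\log N\rceil$, \ $\lambda\gets16R$\;
Each node $v$ learns the highest level $m_v$ within distance $R$, and keeps this value for the whole call; put $m_{v'}=m_v$\;
\For{$\lceil\log N\rceil+1$ iterations}{
 Set $a_v=1$ if $\ell_v=m_v$, and $a_v=-\min\{m_v-1-\ell_v,\ C+\net_g(v)\}$ otherwise; set $a_{v'}=0$\;
 Apply Lemma~\ref{l:int} to $H_g$, keeping only arcs whose endpoints have equal $m$-values\;
 Split the flow into walks as in Lemma~\ref{l:walks}\;
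 Execute the deals by Lemma~\ref{l:exec} with $h=\lambda+1$, and augment $g$ along them\;
}
\end{algorithm}

Consider Algorithm~\ref{a:shave}. The pairs, starts and ends at $v$ and $v'$ are the visits at node $v$. We check that Lemma~\ref{l:exec} applies. The residual capacity into $v'$ is $C$. The residual capacity out of $v$ is $C-\net_g(v)$, and $v$ has at most $C+\net_g(v)$ ends. So a node has at most $3C\le h$ visits. For a deal from $u$ to $w$ we have $\ell_u=m_u=m_w$. Hence $x_u-x_w>s(m_w-1-\ell_w)$, and $w$ has at most $m_w-1-\ell_w$ ends.

Augmenting along the deals keeps $g$ a record and preserves (\ref{e:inv}). Thus every call of \Shave{} is monotonic. It takes $C\polylog(NC)$ rounds, a number known to all nodes in advance.

\begin{lemma}\label{l:grow}
Let $g$ be a record and let $u\in V$. Let $S_i$ be the set of nodes of $V$ reachable from $u$ by at most $2i$ arcs of $H_g$. Let $f$ be a real flow in $H$ that is conserved at the gates and has inflow at most $C$ at each node. Then
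\[
\sum_{v\in S_i}\bigl(\net_f(v)-\net_g(v)\bigr)\le2C\,|S_{i+1}\setminus S_i| .
\]
\end{lemma}

\begin{proof}
View $f-g$ as a flow in $H_g$, with its positive part on forward arcs and its negative part on backward arcs. Let $X$ be the set of vertices reachable by at most $2i+1$ arcs. Since $H_g$ is bipartite, $X\cap V=S_i$. So the left side is the net flow out of $X$. Every arc that leaves $X$ enters a node $w\in S_{i+1}\setminus S_i$. Such a node receives at most $\mathrm{in}_f(w)\le C$ over forward arcs, and at most $C$ over the backward arc $(w',w)$. \qed
\end{proof}

Call a real vector $y$ \emph{$\Gamma$-reachable} from $x$ if some flow along the edges of $G$ turns $x$ into $y$, with inflow and outflow at most $\Gamma$ at every node. This relation is symmetric, and the parameters add under composition. The outcome of a schedule of $T$ rounds is $TK$-reachable from its input.

\begin{lemma}\label{l:shave}
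Let $m$ be the highest level when \Shave$(s,C)$ is called. Under either of the following conditions, all levels are below $m$ when it returns.
\begin{itemize}
\item[(A)] $sC\ge K$, and some $y$ with $\max_vy_v\le(m-2)s$ is $sC$-reachable from $x^0$.
\item[(B)] The call begins with $g=0$, we have $C\ge3/\psi$, all levels lie in $[m-3,m]$, and the average level is at most $m-1$.
\end{itemize}
\end{lemma}

\begin{proof}
No deal raises a node to level $m$. Consider an iteration that begins with $k\ge1$ nodes at this level. We show that it ends with at most $k/2$, which proves the lemma.

Call a node \emph{low} if its level is at most $m-2$. Imagine the following sequential process. Choose a node $u$ of level $m$ and a shortest path in $H_g$ from $u$ to a low node. Augment $g$ by one unit along the path, move $s$ from $u$ to that node, and repeat. We claim that such a path always exists and has at most $R$ arcs. Let $S_i$ be as in Lemma~\ref{l:grow}, for the current $u$ and $g$.

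Under (A), the flow that turns $x^0$ into $y$, divided by $s$, defines a flow $f$ in $H$ to which Lemma~\ref{l:grow} applies. A node $v$ that is not low has
\[
\net_f(v)-\net_g(v)=(x_v-y_v)/s\ge1 .
\]
So while $S_i$ contains no low node, $|S_{i+1}|\ge(1+\frac1{2C})|S_i|$. The size then doubles every $2C$ steps, so a low node is reached with $i\le2C(\lceil\log N\rceil+1)\le R/2$.

Under (B), a low node exists, because $u$ has level $m$ and deals preserve the average level. Put $q_i=\min\{|S_i|,n-|S_i|\}$. Take a matching of at least $\psi q_i$ edges $vw$ with $v\in S_i$ and $w\notin S_i$, and let $f$ send $C$ along each path $v,v',w$. Then $\sum_{S_i}\net_f\ge3q_i$. During the call a node loses at most one level and gains at most two, so $|\net_g(v)|\le2$. As $\sum_V\net_g=0$, this gives $\sum_{S_i}\net_g\le2q_i$. By Lemma~\ref{l:grow}, $|S_{i+1}\setminus S_i|\ge q_i/(2C)$. So $|S_i|$ doubles every $2C$ steps until it exceeds $n/2$, and from then on its complement halves every $2C$ steps. Hence $S_i=V$ for $i=4C\lceil\log N\rceil=R/2$. This proves the claim.

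The total change of $g$ in the imagined process is a flow $f^*$ in the actual residual network, and $\|f^*\|_1\le kR$. It uses only vertices within distance $R$ of a node of level $m$. All of these have $m$-value $m$. It takes one unit from each node of level $m$, and leaves at most $m-1-\ell_v$ units at any other node $v$.

We check that $m-1-\ell_v\le C+\net_g(v)$, so that these units fit the supplies. Under (A), monotonicity gives $x_v+s(m-1-\ell_v)<ms\le x^0_v+K\le x_v^0+sC$, and we use (\ref{e:inv}). Under (B), $\ell_v+\net_g(v)$ is the level of $v$ at the start of the call, which is at least $m-3$, and $C\ge3$.

Therefore, on the subnetwork with $m$-value $m$, we have $r_v(f^*)\le0$ everywhere, and $F(f^*)\le kR/\lambda=k/16$. By Lemmas~\ref{l:int} and~\ref{l:walks}, all but $k/4+1/8\le k/2$ of its $k$ sources make a deal. \qed
\end{proof}

To raise the lowest level we use the \emph{mirrored} procedure. It runs \Shave{} on the numbers $-1-x_v$, with its own record, and performs each transfer in the opposite direction. Robin Hood transfers remain Robin Hood transfers, and the mirrored level of $v$ is $-1-\ell_v$. Nothing above used the signs of the loads.

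\subsection{Anytime Algorithm and Analysis}

\begin{algorithm}[t]
\caption{Anytime Balancing}\label{a:any}
\DontPrintSemicolon
\KwIn{A graph with integer loads, and $\epsilon\in[1/K,1]$}
Let $\sigma$ be the largest power of two with $3\sigma-2\le\epsilon K$\;
\For{pass $j=1,2,\dots$ while $4^j\le48N$}{
 $\Gamma_j\gets4^jK$, \ $g\gets0$\;
 \For{$s=K/2,K/4,\dots,\sigma$}{
  $g\gets2g$\;
  Call \Shave$(s,\Gamma_j/s)$ three times, mirrored if $j$ is even\;
 }
}
\end{algorithm}

Algorithm~\ref{a:any} keeps one record for a whole pass. When the scale halves, both $g$ and $C$ double, so (\ref{e:inv}) is preserved.

\begin{theorem}\label{t:any}
Algorithm~\ref{a:any} is deterministic and monotonic. Let $T\ge1$ and $a\le b$ be integers, and suppose that some schedule of $T$ rounds brings all loads into $[a,b]$. Then after $(T/\epsilon)\polylog(nK)$ rounds of the algorithm, all loads lie permanently in $[a-\epsilon K,\ b+\epsilon K]$.
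\end{theorem}

\begin{proof}
Let $T'=\min\{T,n\}$. Some $y\in[a,b]^V$ is $T'K$-reachable from the input. If $T\le n$, take the outcome of the schedule. Otherwise take the vector that equals the average load everywhere; it is reached by a flow of value at most $nK$ along a spanning tree.

A record has outflow at most $C$ at each node, and by (\ref{e:inv}) inflow at most $2C$. So the state after pass $i$ is $2\Gamma_i$-reachable from the state before it. Also $\sum_{i<j}2\Gamma_i\le2\Gamma_j/3$. Hence, whenever $4^j\ge3T'$, the vector $y$ is $\Gamma_j$-reachable from the state $x^0$ at the start of pass $j$.

Consider such a pass with $j$ odd. We show by induction that after scale $s$ the highest level is at most $\lceil b/s\rceil+1$. For $s=K$ this holds with no action, because the average load is at most $b$ and so every load is at most $b+K$. Suppose that it holds for $2s$. Then scale $s$ begins with highest level at most
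\[
2\lceil b/(2s)\rceil+3\le\lceil b/s\rceil+4 .
\]
While the highest level $m$ is at least $\lceil b/s\rceil+2$, we have $b\le(m-2)s$, so condition (A) of Lemma~\ref{l:shave} holds. Three calls therefore complete the induction step.

At the end of the pass, every load is at most
\[
(\lceil b/\sigma\rceil+2)\sigma-1\le b+3\sigma-2\le b+\epsilon K .
\]
By symmetry, a pass with $j$ even and $4^j\ge3T'$ makes every load at least $a-\epsilon K$. Monotonicity preserves both bounds.

The first two passes with $4^j\ge3T'$ have $4^j\le48T'\le48N$, so they are executed. Since $\sigma>\epsilon K/6$, pass $j$ takes $(4^j/\epsilon)\polylog(nK)$ rounds. Summing over the passes up to these two gives the stated time. \qed
\end{proof}

\emph{Remark.} The bound involves neither the diameter nor the expansion. For constant $\epsilon$, the algorithm is only a polylogarithmic factor slower than the best schedule for the given input. For $\epsilon=1/K$, it comes within one unit of $[a,b]$ in $\Ot(TK)$ rounds.

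\subsection{Perfect Balancing Algorithm and Analysis}

\begin{algorithm}[t]
\caption{Perfect Balancing}\label{a:perfect}
\DontPrintSemicolon
\KwIn{A graph with integer loads}
\KwOut{A state with discrepancy at most $1$}
\For{$C=4,8,16,\dots$ while $C\le4N$}{
 \For{$s=K/2,K/4,\dots,1$}{
  Three times: set $g\gets0$ and call \Shave$(s,C)$\;
  Three times: set $g\gets0$ and call the mirrored \Shave$(s,C)$\;
 }
}
\end{algorithm}

\begin{theorem}\label{t:perfect}
Algorithm~\ref{a:perfect} is deterministic and monotonic. After $\psi^{-1}\log K\cdot\polylog n$ rounds, the discrepancy is permanently at most $1$.
\end{theorem}

\begin{proof}
Consider the first $C\ge3/\psi$. It satisfies $C\le6/\psi\le3n$, so the algorithm reaches it. We show that after scale $s$, the levels take at most two consecutive values. This is true for $s=K$ with no action.

If it is true for $2s$, then the levels at scale $s$ lie among four consecutive values. Let $\mu$ be their average, which no call changes. While the highest level exceeds $\lceil\mu\rceil$, condition (B) of Lemma~\ref{l:shave} holds. So three calls bring the highest level to $\lceil\mu\rceil$. Likewise, the three mirrored calls bring the lowest level to $\lfloor\mu\rfloor$, and by monotonicity they do not raise the highest. This completes the induction. At $s=1$, levels are loads.

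Each value of $C$ takes $6\log K$ calls of $C\polylog n$ rounds. These values grow geometrically up to at most $6/\psi$. \qed
\end{proof}

\section{Lower Bounds}
\label{s:low}

The first bound is the usual bottleneck argument, applied to nodes.

\begin{theorem}\label{t:lowgraph}
For every graph there is an input with loads $0$ and $K$ on which every schedule needs at least $1/(4\psi)$ rounds to reach discrepancy at most $K/2$.
\end{theorem}

\begin{proof}
Let $S$ attain the minimum in the definition of $\psi$. Put load $K$ on $S$ and $0$ elsewhere. By K\H{o}nig's theorem, $\psi|S|$ nodes cover all edges between $S$ and $V\setminus S$. Each of them sends or receives at most $K$ out of $S$ per round. After $t$ rounds, the average load in $S$ is at least $K-t\psi K$. Since $|S|\le n/2$, the average outside $S$ is at most $t\psi K$. So the discrepancy is at least $K(1-2t\psi)$. \qed
\end{proof}

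The loads in this input lie in $[0,K]$. So the bound covers every monotonic algorithm that sends only load that it holds, even a centralized one that uses all edges at once. It applies to reaching discrepancy $1$ when $K\ge2$, and to reaching a 1-Balanced state when $K\ge2D$.

The second bound is an indistinguishability argument, in the spirit of the lower bound for paths in~\cite{FHS}.

\begin{theorem}\label{t:loweps}
Let $K$ be even and $t\ge T\ge1$. There are two inputs on a path of at most $12t$ nodes, with loads in $[0,K]$, such that:
\begin{enumerate}
\item For each input, $T$ rounds of Robin Hood transfers on matchings make all loads equal to $K/2$.
\item For every distributed algorithm, even a randomized non-monotonic one with unbounded messages, one of the inputs has the following property. With probability at least $1/2$, after $t$ rounds some load differs from $K/2$ by at least $KT/(24t)$.
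\end{enumerate}
\end{theorem}

\begin{proof}
Let $q=\lceil t/T\rceil+1$. The path consists of $4q$ blocks of $T$ nodes, so $n\le12t$. In the first input, the blocks have loads $K,0,K,0,\dots,K,0$ per node. The second input is the same, except that the first and last blocks have load $K/2$. In both inputs, the blocks with loads $0$ and $K$ split into adjacent pairs. Each pair is balanced in $T$ rounds, as in Section~1.1.

Run the algorithm on both inputs with the same identifiers and random bits. The inputs agree within distance $2t$ of the middle edge, so the same load crosses this edge in the first $t$ rounds of both runs. The total load of the left half therefore still differs by $KT/2$ between the runs. If all loads in both runs are within $\delta$ of $K/2$, this difference is at most $\delta n$. Hence $\delta\ge KT/(24t)$. So for every choice of random bits, one of the two runs has a deviation at least this large. \qed
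\end{proof}

For $\epsilon\le1/48$, take $t=\lfloor T/(48\epsilon)\rfloor$. The deviation then exceeds $\epsilon K$. So the time $T/\epsilon$ in Theorem~\ref{t:any} is necessary, up to the polylogarithmic factor.

\section{Conclusions}
\label{s:concl}

Up to factors polylogarithmic in $nK$, monotonic load balancing takes $1/\psi$ rounds in the worst case on every graph, and a deterministic algorithm with short messages reaches discrepancy $1$ in that time. On individual inputs, a local algorithm can follow the best offline schedule to within $\epsilon K$, with a slowdown of $\Ot(1/\epsilon)$ that is nearly optimal. Both algorithms extend the deals of~\cite{DDK} from neighbors to distant pairs of nodes.

Our algorithms rely on synchrony and on stored state. We do not know whether a stateless rule can achieve the same bounds, or whether they can be kept under transient faults or while new load arrives.

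\end{document}
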